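# On the Number of Nearly Optimal MAP Estimates of Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the hidden sequences whose posterior probability is within a factor $e^{\Delta}$ of the maximum. The hidden Markov model has $k$ states, $m$ output symbols and positive parameters, and the observation is a typical sequence of length $N$. Let $1\le\Delta\ll N$, $L=\ln(N/\Delta)$ and $d=(k-1)(k+m-1)$. For almost every model, the count exceeds the number of exact maximum a posteriori (MAP) solutions by a factor of at most $\exp(\Delta L^{d+o(1)})$.

We find the exact exponent for almost every model that is *sticky* (changes of state are expensive compared with the evidence in one observation) and *balanced* (the observations can tie all the states and favor any of them). The factor is then $\exp(\Delta L^{r+o(1)})$, with $r=d$ for $k\ge4$ and $r=d-1$ for $k=2,3$. For these models the same exponent governs the distance between nearly optimal and optimal solutions, and a stretched-exponential term in the low-temperature free energy. The exponent comes from Diophantine approximation.

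## 1 Introduction

The Viterbi algorithm returns one most probable hidden sequence of a hidden Markov model (HMM). List decoding, reranking and multiple-hypothesis tracking also need its competitors. Their cost depends on how many sequences are almost as probable as the best one.

Allahverdyan and Galstyan [1] asked how many nearly optimal sequences there are and how they compare with the optimum. They studied the binary symmetric HMM through the zero-temperature entropy of an Ising chain, and found regimes with exponentially many solutions. This entropy does not say how the count depends on the tolerance. When it vanishes, it does not say whether a list of polynomial size is enough.

Later work gives algorithms that count nearly optimal paths approximately [2] or compute their projections onto single sites [3]. For one dynamic program with continuous random data, Aldous, Bordenave and Lelarge [4] found how far a nearly optimal solution can be from the optimum. We know of no earlier determination of the growth law of the count for HMMs with a finite output alphabet.

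Let $\mathcal N_\Delta$ be the number of sequences within a factor $e^\Delta$ of the optimum, and let $L=\ln(N/\Delta)$. All models below have positive parameters. Our main result is that, for almost every sticky and balanced model (Section 3.2),

$$
\ln\frac{\mathcal N_\Delta}{\mathcal N_0}=\Delta\,L^{\,r+o(1)},\qquad
r=\begin{cases} m, & k=2,\\ 2m+3, & k=3,\\ (k-1)(k+m-1), & k\ge4,\end{cases}
\tag{1}
$$

throughout the range $1\le\Delta\ll N$. For $k\ge4$ the exponent is the number of independent parameters that enter comparisons between paths with common ends. With that number as exponent, the upper bound holds for almost every HMM, with no further assumption.

In particular, take a two-state model covered by (1). A list containing all sequences within a factor $e$ of the best must have size $\exp[(\ln N)^{m+o(1)}]$, which is neither polynomial nor exponential. For almost every binary model with a positively correlated hidden chain, we determine whether this intermediate growth occurs.

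The mechanism is as follows. A typical observation contains many copies of every word whose length is a small multiple of $L$. On such words, the difference between the log-probabilities of two competing paths is an integer combination of $r$ real numbers with coefficients of order $L$. It can therefore be as small as $L^{1-r}$. A tolerance $\Delta$ pays for $\Delta L^{r-1}$ such local changes, and each can be placed in $e^{cL}$ ways. The main task is to show that these integer combinations occur between an *optimal* path and a competitor.

Section 2 defines the quantities of interest, and Section 3 describes the model. Section 4 reduces the count to the smallest excitation energy on short words. Section 5 constructs the excitations. The results are stated and proved in Section 6 and discussed in Section 7.

## 2 Nearly optimal solutions: general description

Let $\mathbf x=(x_1,\dots,x_N)$ be a hidden sequence and $\mathbf y=(y_1,\dots,y_N)$ the observed one. MAP estimation minimizes the energy

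$$H(\mathbf y,\mathbf x)=-\ln[\,p(\mathbf y|\mathbf x)\,p(\mathbf x)\,]$$

over $\mathbf x$. Write $H_{\min}$ for the minimum and put

$$\mathcal N_\Delta=\#\{\mathbf x: H(\mathbf y,\mathbf x)\le H_{\min}+\Delta\},\qquad S_\Delta=\ln(\mathcal N_\Delta/\mathcal N_0).$$

Thus $\mathcal N_0$ is the number of exact MAP solutions. Let $D_\Delta$ be the largest Hamming distance from a sequence counted by $\mathcal N_\Delta$ to the set of MAP solutions.

As in [1], we introduce a temperature $T=1/\beta$. We normalize the partition function as

$$\widetilde Z(\beta)=\frac1{\mathcal N_0}\sum_{\mathbf x}e^{-\beta[H(\mathbf y,\mathbf x)-H_{\min}]}\ \ge1,\qquad\text{so that}\qquad S_\Delta\le\beta\Delta+\ln\widetilde Z(\beta). \tag{2}$$

About the observations we assume only that, for some $p_0>0$ and every symbol $\alpha$,

$$\Pr(y_t=\alpha\mid y_1,\dots,y_{t-1})\ge p_0. \tag{3}$$

This holds for the output of any HMM with positive emission probabilities. The data need not come from the model used for decoding.

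The statement $S_\Delta\le\Delta L^{r+o(1)}$ has the following meaning. For every $\eta>0$ there is $L_0$ such that, whenever $\Delta\ge1$ and $L=\ln(N/\Delta)\ge L_0$, we have $S_\Delta\le\Delta L^{r+\eta}$ with probability at least $1-N^{-3}$. Lower bounds are read in the same way, and an equality means both bounds. For fixed $\Delta$, such bounds hold almost surely for all large $N$. The letters $C,c$ denote positive constants that may depend on the model, $p_0$ and $\eta$.

## 3 Finite hidden Markov model

### 3.1 Definition

There are $k\ge2$ states and $m\ge2$ symbols. The initial probabilities $p(i)$, the transition probabilities $p_{ij}$ and the emission probabilities $\pi(\alpha|i)$ are all positive. "Almost every model" refers to Lebesgue measure on the pairs of matrices $(p_{ij})$, $(\pi(\alpha|i))$. The initial distribution is arbitrary.

### 3.2 Mapping to a Potts chain

Define fields and switching costs by

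$$a_i(\alpha)=\ln[\,p_{ii}\,\pi(\alpha|i)\,],\qquad c_{ij}=\ln(p_{jj}/p_{ij}).$$

Then $c_{ii}=0$ and

$$H(\mathbf y,\mathbf x)=\ln\frac{p_{x_1x_1}}{p(x_1)}+\sum_{t=2}^N c_{x_{t-1}x_t}-\sum_{t=1}^N a_{x_t}(y_t).$$

A *switch* is a step $i\to j$ with $i\ne j$. Put

$$M=\max_{i,j,\alpha}|a_i(\alpha)-a_j(\alpha)|,\qquad \mu=\min_{j\notin\{i,l\}}(c_{ij}+c_{jl}-c_{il}),$$

where $i=l$ is allowed. So $M$ bounds the evidence in one observation, and $\mu$ is the least cost of a detour.

The model is **sticky** if $\mu>C_0M$. The constant $C_0$ depends only on $k$ and $m$ and is fixed in Section 5.

A set $I$ of at least two states is **balanced** if two conditions hold:

- The vectors $a_i\in\mathbb R^m$, $i\in I$, are affinely independent.
- For some strictly positive probability vector $\nu$, the mean fields $\nu\cdot a_i$ are equal for $i\in I$ and strictly smaller for $i\notin I$.

The model is balanced if the set of all states is balanced, which requires $m\ge k$. A state is **dominant** if it has the largest field for every symbol. For $k=2$, the model is balanced exactly when neither state is dominant.

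Stickiness and balance are open conditions. With fixed emissions and $p_{ij}=q\,Q_{ij}$ for $i\ne j$, where $Q_{ij}>0$, the model is sticky for all small $q$. The symmetric $k$-state model, observed through an informative symmetric channel, is balanced with $\nu$ uniform. If its diagonal transition probabilities exceed the others, it is also sticky at all sufficiently high noise levels.

### 3.3 Arithmetic of energy differences

Consider two paths on an interval that agree at its first and last sites. Let $v_{ij}$, for $i\neq j$, be the difference between their numbers of switches $i\to j$. Let $v_{i\alpha}$ be the difference between their numbers of visits to $i$ at sites showing $\alpha$. This description by count vectors is standard in parametric inference [5]. The vector $v$ lies in the lattice

$$\Lambda=\Big\{v\text{ integer}:\ \sum_{j\ne i}v_{ij}=\sum_{j\ne i}v_{ji}\ \text{ for all }i,\quad \sum_i v_{i\alpha}=0\ \text{ for all }\alpha\Big\}.$$

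Its rank is $(k-1)^2+(k-1)m=d$. The difference between the two energies is

$$E(v)=\sum_{i\ne j}c_{ij}v_{ij}-\sum_{i,\alpha}a_i(\alpha)v_{i\alpha}.$$

We write $|v|$ for the maximum norm and $e_{i\alpha}$ for the unit vectors of the visit coordinates.

**Lemma 1.** *Fix a set $\mathcal V\subset\Lambda$ with $O(n^r)$ elements of norm at most $n$. For almost every model and every $\eta>0$,*

$$|E(v)|\ge c\,|v|^{1-r-\eta}\qquad\text{for all nonzero }v\in\mathcal V.$$

*In particular, $E$ is injective on $\Lambda$ for almost every model.*

*Proof.* First regard $E$ as a point of $\mathrm{Hom}(\Lambda,\mathbb R)\cong\mathbb R^d$. In a fixed ball, the forms with $|E(v)|<|v|^{1-r-\eta}$ have measure $O(|v|^{-r-\eta})$. This is summable over $\mathcal V\setminus\{0\}$, and each condition $E(v)=0$ defines a null set. The Borel–Cantelli lemma gives the claim for almost every form.

It remains to show that null sets of forms come from null sets of models. The map from models to forms is real analytic on a connected domain. It is also onto. Indeed, every form is given by some arrays $\tilde a,\tilde c$ with $\tilde c_{ii}=0$. Put $z_j=\sum_\alpha e^{\tilde a_j(\alpha)}$. Let $\kappa$ and $(g_i)$ be the Perron eigenvalue and right eigenvector of the matrix $(e^{-\tilde c_{ij}}z_j)$. The model

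$$\pi(\alpha|j)=e^{\tilde a_j(\alpha)}/z_j,\qquad p_{ij}=e^{-\tilde c_{ij}}z_jg_j/(\kappa g_i)$$

has $a=\tilde a-\ln\kappa$ and $c_{ij}=\tilde c_{ij}+\ln g_i-\ln g_j$. These arrays define the same form on $\Lambda$.

By Sard's theorem the map is a submersion somewhere. By analyticity it is a submersion on an open set of full measure. Hence preimages of null sets are null. ∎

**Lemma 2.** *Let $\Lambda'\subset\Lambda$ be a subgroup of rank $r\ge2$.*

*(a) If $E$ is injective on $\Lambda'$, then for every large $n$ some $v\in\Lambda'$ satisfies $|v|\le n$ and $0<|E(v)|\le Cn^{1-r}$.*

*(b) For almost every model, every $\eta>0$ and every bounded interval, the following holds for large $n$. Each point of the interval is within $n^{1-r+\eta}$ of some $E(v)$ with $v\in\Lambda'$ and $|v|\le n$.*

*Proof.* For (a), there are at least $cn^r$ vectors of norm at most $n/2$, and their energies lie in an interval of length $Cn$. Subtract the two vectors whose energies are closest.

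Part (b) is the classical transference argument [6]. Identify $\Lambda'$ with $\mathbb Z^r$ and extend $E$ linearly. The convex body

$$K=\{\xi\in\mathbb R^r:\ |\xi_i|\le n\text{ for }i<r,\ \ |E(\xi)|\le n^{1-r}\}$$

has volume independent of $n$. By Lemma 1, its first successive minimum satisfies $\lambda_1\ge cn^{-\eta}$. Minkowski's second theorem, $\lambda_1\cdots\lambda_r\operatorname{vol}K\le2^r$, then gives $\lambda_r\le Cn^{r\eta}$.

Every translate of $r\lambda_rK$ contains a lattice point. Center the translate at the point of the last axis where $E$ takes the desired value $t$. We get $v$ with $|v|\le Cn^{1+r\eta}$ and $|E(v)-t|\le Cn^{1-r+r\eta}$. Since $\eta$ is arbitrary, (b) follows. ∎

## 4 Counting relation

### 4.1 Barriers

A **barrier** is a word $b$ of some length $\ell$, with a marked interior site and a state $s$, that has the following property. Whatever states are prescribed at the first and last sites of $b$, every path of least energy is in $s$ at the marked site.

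By finiteness there is then a number $g>0$ such that any path missing $s$ can be improved by at least $g$, by a change in the interior of $b$.

Barriers are the standard tool for constructing infinite Viterbi paths [7, 8]. The next proof adapts Merlet's argument for the generic loss of memory in max-plus products [9]. His result is generic among arbitrary pairs of matrices, whereas the matrices of an HMM share their transition part.

**Lemma 3.** *If $E$ is injective on $\Lambda$, the model has a barrier.*

*Proof.* Fix symbols $\alpha\ne\alpha'$. Give each edge $i\to j$, loops included, the energy $c_{ij}-a_j(\alpha)$. For a closed walk $O$, let $|O|$ be its length. Let $[O]$ count its switches and its visits, with all visits recorded under $\alpha$.

For distinct simple cycles $O,O'$, the vector $|O'|[O]-|O|[O']$ is a nonzero element of $\Lambda$. So their mean energies differ. Let $O$ be the simple cycle of least mean, subtract this mean from every edge, and fix a state $o$ on $O$. Let $W(i,j)$ be the least energy of a walk of any length from $i$ to $j$, and put

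$$Q(j)=W(o,j)+W(j,o)+a_j(\alpha)-a_j(\alpha').$$

Let $O_j$ be a closed walk through $o$ and $j$ attaining $W(o,j)+W(j,o)$, and put $f_j=[O_j]+e_{j\alpha'}-e_{j\alpha}$. For $j\ne l$ we have $|O|\,(Q(j)-Q(l))=E(v)$, where

$$v=|O|(f_j-f_l)-(|O_j|-|O_l|)[O]\in\Lambda .$$

Since $v_{j\alpha'}\neq0$, the function $Q$ has a unique minimizer $s$.

A walk avoiding $o$ splits into a simple path and simple cycles of positive energy. Hence, for large $n$, the least energy $W_n(i,j)$ of an $n$-step walk is at least $W(i,o)+W(o,j)$. Padding $O_s$ with copies of $O$, we can choose such an $n$ with equality for $i=j=s$.

Take $b=\alpha'(\alpha^{n-1}\alpha')^{2t}$ and mark its middle site. Suppose consecutive sites showing $\alpha'$ carry states $i,j$. Up to constants and telescoping terms, the least energy of this period is

$$W_n(i,j)+a_j(\alpha)-a_j(\alpha')-W(i,o)+W(j,o)-Q(s)\ \ge\ Q(j)-Q(s).$$

This quantity is nonnegative, vanishes for $i=j=s$, and is positive for $j\ne s$.

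Its sum along an optimal path is bounded independently of $t$, since a path may use $s$ at all interior sites showing $\alpha'$. For large $t$, an optimal path therefore uses $s$ at such a site on each side of the middle. Between these two sites the sum must vanish, so the middle site also carries $s$. ∎

### 4.2 The gap function

Fix a barrier $b$. For a word $b\,u\,b$, prescribe $s$ at the two marked sites and consider all fillings of the sites between them. The *excitation energy* of a filling is its energy minus the least possible one.

Let $\gamma(n)$ be the smallest positive excitation energy over all words $u$ of length at most $n$. It is positive and nonincreasing. It is finite for $n\ge\ell$, as the choice $u=b$ shows.

**Theorem 1.** *Suppose that the model has a barrier and that (3) holds. There are $C,L_0$ such that, for $\Delta\ge1$ and $L\ge L_0$, each of the following bounds holds with probability at least $1-N^{-3}$:*

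$$\max(S_\Delta,D_\Delta)\le\frac{C\Delta L}{\gamma(CL)}, \tag{4}$$

$$S_\Delta\ge\frac{\Delta L}{8}\min\Big\{\frac1{\gamma(L/C)},\,e^{L/4}\Big\}\qquad\text{provided }\Delta\ge\gamma(L/C). \tag{5}$$

*Proof.* We use throughout that $\Delta L\ge\ln N$ for $1\le\Delta\le N/e$.

*Upper bound.* Cut $\mathbf y$ into consecutive cells of length $\ell$, and call a cell a *window* if it spells $b$. A path is *pinned* if it is in $s$ at the marked site of every window. All MAP solutions are pinned.

If a path misses $s$ in $z$ windows, reoptimizing their interiors gives a pinned path and lowers the energy by at least $gz$. Given the result and the set of repaired windows, there are at most $k^{\ell z}$ possible originals. So the partition function is at most $(1+k^\ell e^{-\beta g})^N$ times its pinned part.

The pinned part of $\widetilde Z$ factorizes over the stretches of unmarked sites. A stretch of $z$ sites contributes at most $k^z$. If it lies between two marked sites and $z\le n$, it contributes at most $1+k^ne^{-\beta\gamma(n)}$. Let $U_n$ be the total length of the stretches longer than $n$. Allowing for the two end stretches, we obtain

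$$\ln\widetilde Z(\beta)\le Nk^\ell e^{-\beta g}+Nk^ne^{-\beta\gamma(n)}+(U_n+2n)\ln k. \tag{6}$$

A path counted by $\mathcal N_\Delta$ needs at most $\Delta/g$ repairs. After them, it is nonoptimal on at most $\Delta/\gamma(n)$ short interior stretches. Hence

$$D_\Delta\le\ell\Delta/g+n\Delta/\gamma(n)+U_n+2n. \tag{7}$$

Take $n=4u\ell$ with $u$ an integer, and collect the cells into consecutive groups of $u$. A stretch of length $z>n$ contains at least $z/(2u\ell)$ whole groups, and these have no window. So $U_n\le nY/2$, where $Y$ is the number of groups without a window. By (3), $Y$ is stochastically dominated by a binomial variable of mean at most $N(1-p_0^\ell)^u$.

Choose $u$ of order $L$ so that this mean is at most $Ne^{-5L}=\Delta e^{-4L}$. Chernoff's bound gives

$$\Pr(Y\ge\Delta)\le e^{(1-4L)\Delta}\le N^{-3}.$$

Outside this event, $U_n\le C\Delta L$. Now set $\beta=(n\ln k+L)/\min\{g,\gamma(n)\}$. The first two terms of (6) are then at most $\Delta$ each. Since $\gamma(n)\le\gamma(\ell)$, the bounds (2), (6) and (7) give (4).

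*Lower bound.* Let $n=\lfloor L/C\rfloor\ge\ell$. Take a word $b\,u\,b$, of length at most $3n$, with a filling of excitation energy $\gamma(n)$. Cut $\mathbf y$ into cells of length $3n$, and let $R$ be the number of cells that begin with this word.

By (3), $R$ dominates a binomial variable of mean $\lfloor N/3n\rfloor p_0^{3n}$. For large $C$ and $L_0$, this mean is at least $2\Delta e^{3L/4}$, and $k^{3n}\le e^{L/4}$. By Chernoff's bound, $R\ge\Delta e^{3L/4}$ except with probability $\exp(-\Delta e^{3L/4}/4)\le N^{-3}$.

Put $j=\lfloor\Delta\min\{1/\gamma(n),e^{L/4}\}\rfloor\ge1$. Choose $j$ of the $R$ occurrences, and insert the excited filling at each of them into a MAP solution. The energy rises by at most $\Delta$. Each choice of occurrences yields at least $\mathcal N_0k^{-3nj}$ distinct paths, and different choices yield different paths. Therefore

$$\mathcal N_\Delta/\mathcal N_0\ge\binom Rj k^{-3nj}\ge\big(Rk^{-3n}/j\big)^j\ge e^{jL/4},$$

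which gives (5). ∎

## 5 Low-energy excitations

Every excitation energy is some $E(v)$. We now show that, in sticky models, large families of vectors with small $E(v)$ do occur as excitations. The idea is to keep two paths in close competition for a long time while prescribing what each of them does.

In Sections 5.1–5.3 the model is sticky and $I$ is a balanced set, labelled so that $1,2\in I$. The *score* of a path is minus its energy. Constants in $O(\cdot)$ terms involving $M$ depend only on $k$ and $m$, and $C_0$ is chosen large compared with all of them.

### 5.1 Gates

Replacing the first two switches of a path by a direct step saves at least $\mu$ in switching cost and removes one or two switches. By induction, a path from $i$ to $j$ with $z$ switches has switching cost at least

$$c_{ij}+\tfrac\mu2\,(z-\mathbf 1_{i\ne j}). \tag{8}$$

Let $\emptyset\ne B\subset I$. By affine independence, we can perturb $\nu$ to a positive probability vector $\nu_B$ with the following mean fields:

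- The states of $I\setminus B$ are at a common reference level.
- The states of $B$ are above that level by a common amount $\lambda\in(0,M]$.
- The states outside $I$ are not above that level.

If $B=I$, keep $\nu$ and put the reference level slightly below the common mean.

For $t\ge0$, let $G(B,t)$ be a word of length $\lceil t/\lambda\rceil$ whose symbol counts on every prefix of length $n$ are within $m$ of $n\nu_B$. Such a word is obtained by always writing the symbol that is most in deficit.

We may subtract a common number from all fields at any site. After doing so, the total field on any subword of length $n$ is

$$\lambda n+O(M)\ \text{ on }B,\qquad O(M)\ \text{ on }I\setminus B,\qquad\text{at most }O(M)\ \text{ outside }I. \tag{9}$$

For a path with $z$ switches on a bounded number of such words, the errors add up to $O(M(z+1))$. By (8) and stickiness, they cannot pay for an unnecessary switch.

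Write $G_B=G(B,t_*)$, where $t_*$ is a large constant depending on the model. We abbreviate $G_{\{i,j\}}$ to $G_{ij}$ and $G_{\{1\}}$ to $G_1$. We call $G_BG_B$ a *gate*, and the last site of its first half the *checkpoint*.

**Lemma 4.** *Whatever states are prescribed at the ends of a gate, every optimal path is in $B$ at the checkpoint.*

*Proof.* Otherwise, take the maximal run of interior sites around the checkpoint on which the path is outside $B$. Let $o,o'$ be the states just before and after it, and let $z$ be the number of switches between them.

If $o,o'\in B$, then $z\ge2$. Putting $o$ on the whole run saves at least $(z-1)\mu/2$ by (8), and loses at most $O(Mz)$ by (9).

In the other case the run covers one half of the gate, apart from an end site. Putting a state $i\in B$ on the run gains at least $t_*-O(M(z+1))$ in fields. It adds at most $c_{oi}+c_{io'}-c_{oo'}-(z-1)\mu/2$ in switching costs.

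For large $t_*$ the path is improved in both cases. ∎

In particular $b=G_1G_1$ is a barrier. We use it to define $\gamma$.

### 5.2 Two competing paths

A *link* is a word $G_B\,u\,G_{B'}$. We concatenate links so that adjacent halves form gates, starting and ending with the set $\{1\}$. Adding $G_1$ at both ends gives a word that begins and ends with $b$. By Lemma 4, its optimal filling can be found among the paths that lie in the prescribed set at every checkpoint.

At a checkpoint with set $\{i,j\}$, let $F(i)$ and $F(j)$ be the best scores of such paths up to that site. Define the *offset* $\sigma=F(i)-F(j)$. Call it *safe* if

$$-c_{ji}+\mu/4\le\sigma\le c_{ij}-\mu/4 .$$

On each $G_B$ we now normalize so that the states of $B$ score $O(M)$ on every subword. All other states then score at most $O(M)$. We use three kinds of link.

**Tilt:** $G_{ij}\,G(\{i\},t)\,G_{ij}$. *If $\sigma$ and $\sigma+t$ are safe, the best paths to $i$ and $j$ are constant on the link. The new offset is $\sigma+t+O(M)$.*

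Up to the errors in (9), only time spent in $i$ on the middle word earns anything, and it earns at most $t$. A path from $j$ to $i$ scores at most $t-c_{ji}+O(M)$. A path from $i$ to $j$ scores at most $t-c_{ij}+O(M)$. Once $F$ is included, safety makes both lose to the constant paths by at least $\mu/4-O(M)$.

A nonconstant path from $i$ to $i$, or from $j$ to $j$ avoiding $i$, loses by (8). A path from $j$ to $j$ through $i$ loses because $t\le c_{ij}+c_{ji}-\mu/2$. The same conclusion holds, with $t=0$, if the middle word is replaced by a single symbol.

**Jump:** $G_{ij}G_{lj}$, for distinct $i,j,l\in I$. *If $|\sigma-(c_{ij}-\mu/2)|\le\mu/4$, the best path to $j$ is constant on the link, and the best path to $l$ comes from $i$ with one switch. The new offset is $\sigma-c_{il}+O(M)$.*

Nothing can be earned on this link. So the best score from $o\in\{i,j\}$ to $o'\in\{l,j\}$ is $-c_{oo'}+O(M)$, and it is attained without extra switches. It remains to note that

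$$F(i)-c_{ij}\le F(j)-\mu/4,\qquad F(i)-c_{il}\ge F(j)-c_{jl}+\mu/4 .$$

The second inequality uses $c_{ij}+c_{jl}-c_{il}\ge\mu$.

**Opening and closing:** $G_1\,G(\{2\},t_0)\,G_{12}$ and $G_{12}\,G(\{2\},t_0)\,G_1$, where $t_0=(c_{12}+c_{21})/2$.

On both links the best path from $1$ to $1$ is constant, because a visit to $2$ earns at most $t_0$, costs at least $2t_0$, and $t_0\ge\mu/2$. The best path from $1$ to $2$ on the opening link has one switch and scores $t_0-c_{12}+O(M)$. The best path from $2$ to $1$ on the closing link has one switch and scores $t_0-c_{21}+O(M)$.

Put $\sigma_{ij}=(c_{ij}-c_{ji})/2$. After the opening link the offset is $\sigma_{12}+O(M)$. We assemble the other links into *moves* of two kinds.

- An *idle move* at $\{i,j\}$ is a single tilt. Its middle word is empty, one symbol, $G(\{i\},C_1M)$ or $G(\{j\},C_1M)$. Here $C_1=C_1(k,m)$ is large enough that the last two change the offset in opposite directions.
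- A *transfer* from $(i,j)$ to $(l,j)$ is a tilt designed to take the offset from $\sigma_{ij}$ to $c_{ij}-\mu/2$, then a jump, then a tilt designed to take it from $c_{ij}-c_{il}-\mu/2$ to $\sigma_{lj}$.

By the definition of $\mu$, each of these nominal offsets is at distance at least $\mu/4$ from the unsafe values for its pair. The descriptions above therefore apply as long as the offset stays within $\mu/5$ of its nominal value. Each move changes this deviation by a fixed amount, which is $O(M)$.

Fix one best path for each one-switch passage above. We then obtain two definite paths $\mathbf x$ and $\mathbf x'$, in states $1$ and $2$ after the opening link. A sequence of moves is a walk on ordered pairs of distinct states, and each move adds a fixed vector to the count difference of $\mathbf x$ and $\mathbf x'$. Each move has a *mirror*, which uses the same word with the roles of the two paths exchanged. The mirror adds the opposite vector.

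A *loop* is a walk from $(1,2)$ to $(1,2)$ of at most 15 moves. There are finitely many loops. Their vectors lie in $\Lambda$ and have energy $O(M)$. Let $v_0\in\Lambda$ be the vector of the opening link followed at once by the closing link. It also has energy $O(M)$.

**Lemma 5.** *Let $z$ be a sum of $n$ loop vectors, with repetitions allowed. If $0<|E(v_0+z)|\le M$, then $\gamma(C(n+1))\le|E(v_0+z)|$.*

*Proof.* Order the loops as follows. Take one of nonnegative energy when the running total is negative, and one of negative energy otherwise. When one kind is exhausted, the totals move monotonically to $E(z)=O(M)$. So all running totals are $O(M)$, and the offset always stays within $O(M)<\mu/5$ of its nominal value.

Place these loops between the opening and closing links. At the last two-state checkpoint, $\mathbf x$ and $\mathbf x'$ are best paths to $1$ and $2$, and both continue optimally. Hence one of them is an optimal filling. The other has excitation energy $|E(v_0+z)|$. ∎

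### 5.3 Which vectors occur

For $k\le3$, define the *winding* of $v\in\Lambda$ by

$$\omega(v)=v_{12}\quad(k=2),\qquad \omega(v)=v_{12}-v_{21}\quad(k=3).$$

Let $\Lambda_*=\ker\omega$ for $k\le3$, and $\Lambda_*=\Lambda$ for $k\ge4$. The rank of $\Lambda_*$ is the number $r$ in (1).

**Lemma 6.** *(a) Let the model be sticky and balanced, with $k\ge3$. Every $v\in\Lambda_*$ with $0<|E(v)|\le M$ satisfies $\gamma(C|v|)\le|E(v)|$.*

*(b) For almost every sticky model with a balanced pair of states, $\gamma(n)\le n^{1-m+o(1)}$.*

*Proof.* (a) Since $k\ge3$, any ordered pair can be reached from any other in at most three transfers. For each pair $(i,j)$, fix such a walk from $(1,2)$ to $(i,j)$ and another one back. Between them insert one of the following:

- nothing;
- an idle move;
- a tour of $\mathbf x$ around a cycle of length two or three that passes through $i$ and avoids $j$.

Call the resulting loops *basic*. They have at most nine moves.

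The negative of a basic loop vector is a loop vector. To see this, fix a three-move walk $\tau$ from $(1,2)$ to $(2,1)$. Follow $\tau$, then the mirror of the basic loop, then the mirror of $\tau$. The first and last contributions cancel.

Now consider the group generated by the basic loop vectors. Comparing the idle move with symbol $\alpha$ and the one with empty middle word gives $e_{i\alpha}-e_{j\alpha}$. So the group contains every vector of $\Lambda$ whose switch coordinates vanish.

In the switch coordinates we obtain every cycle of length two. For $k\ge4$ we also obtain every directed triangle, since a fourth state is available for $\mathbf x'$. Cycles of lengths two and three generate all integer circulations on the complete directed graph. For $k=3$, those of length two generate the circulations of winding zero. The group therefore contains $\Lambda_*$.

The switch part of $v_0$ is minus a cycle of length two, so $v_0\in\Lambda_*$. Expanding in a fixed basis of $\Lambda_*$, we write $v-v_0$ as a sum of at most $C|v|$ loop vectors. Lemma 5 applies.

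(b) Take $I=\{1,2\}$. The idle moves at $(1,2)$ generate the rank-$m$ group $\Lambda'$ spanned by the vectors $e_{1\alpha}-e_{2\alpha}$. Two of them have energies of opposite signs.

Take every idle move $\lceil Cn\rceil$ times. Then add $O(n)$ copies of one of those two moves, so that the total $z$ has $E(z)=O(M)$. If $C$ is large, $z+v$ is a sum of $O(n)$ loop vectors for every $v\in\Lambda'$ with $|v|\le n$. By Lemma 2(b) we can choose such a $v$ with

$$0<E(v_0+z+v)\le3n^{1-m+\eta}.$$

Lemma 5 completes the proof. ∎

### 5.4 An obstruction for two and three states

With two or three states, the competing paths have no room to pass each other. This removes one dimension.

**Lemma 7.** *Let $\mu>0$, and let $\mathbf x$ be optimal between prescribed ends. Let $\mathbf x'$ differ from it exactly on an interior interval, with excitation energy less than $\mu$. Then the two paths never exchange their states in one step. If $k\le3$, their count difference satisfies $|\omega(v)|\le1$.*

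*Proof.* Suppose one path steps $i\to j$ while the other steps $j\to i$. Exchanging their continuations lowers the sum of their energies by $c_{ij}+c_{ji}\ge\mu$. One of the new paths would then beat $\mathbf x$.

For $k=2$, both paths are therefore constant on the interval. Including the entry and exit steps, each makes at most one switch $1\to2$. So $|\omega(v)|\le1$.

For $k=3$, identify the states with $\mathbb Z/3\mathbb Z$. Lift both paths to $\mathbb Z$, with a common start and steps in $\{0,\pm1\}$. On the interval, the difference of the lifts is not a multiple of 3. It could jump over a multiple of 3 only through an exchange of states. So its final value, which equals $3\omega(v)$, is $0$ or $\pm3$. ∎

Compare any filling of excitation energy $\varepsilon\in(0,\mu)$ with any optimal filling. Each maximal interval of disagreement contributes a nonnegative amount to $\varepsilon$, so one of them contributes an amount in $(0,\varepsilon]$. Its count vector has norm at most its length plus one.

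Apply Lemma 1 with $\mathcal V=\{|\omega|\le1\}$ for $k\le3$, and with $\mathcal V=\Lambda$ for $k\ge4$. For almost every model with $\mu>0$, and with $r$ as in (1), we obtain

$$\text{the two fillings differ in at least }c\,\varepsilon^{-1/(r-1+\eta)}\text{ sites}. \tag{10}$$

In particular,

$$\gamma(n)\ge c\,n^{1-r-\eta}. \tag{11}$$

## 6 MAP inference

Throughout this section the parameters are positive and the observations satisfy (3).

### 6.1 Almost every model

**Theorem 2.** *For almost every model with $k,m\ge2$ the following hold.*

*(a) $S_\Delta$ and $D_\Delta$ are at most $\Delta L^{d+o(1)}$, where $d=(k-1)(k+m-1)$.*

*(b) If the model is sticky and has no dominant state, then $S_\Delta\ge\Delta L^{m+o(1)}$.*

*(c) If the model is sticky and balanced, then $S_\Delta=\Delta L^{r+o(1)}$, where $r=d$ for $k\ge4$ and $r=d-1$ for $k=2,3$.*

*(d) If $k=2$ and $\mu>0$, then $\mathcal N_0\le4$ for every observation.*

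*Proof.* (a) Lemmas 1 and 3 provide a barrier. An excitation counted in $\gamma(n)$ equals $E(v)$ with $|v|\le n+2\ell$. So Lemma 1 gives $\gamma(n)\ge cn^{1-d-\eta}$, and (4) applies.

(b) Without a dominant state, the function $\nu\mapsto\max_i\nu\cdot a_i$ is not linear on the open positive orthant. So two of its domains of linearity share a wall of codimension one there. For almost every model, triple ties have codimension at least two. A generic point of the wall, after normalization, therefore exhibits a balanced pair. Apply Lemma 6(b) and (5).

(c) The upper bound follows from (11) and (4). For $k=2$ the lower bound is (b). For $k\ge3$, Lemma 2(a) with $\Lambda'=\Lambda_*$ and Lemma 6(a) give $\gamma(n)\le Cn^{1-r}$. Apply (5).

(d) Suppose two distinct MAP solutions have the same first and last states. By Lemma 7 they are constant on each maximal interval of disagreement. Such an interval has a nonzero count vector of energy zero, which contradicts the injectivity of $E$. ∎

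### 6.2 Individual models

For sticky balanced models with $k\ge4$, no exceptional set is needed. Put

$$\delta(n)=\min\{|E(v)|:\ v\in\Lambda,\ |v|\le n,\ E(v)\ne0\}.$$

This function depends only on the arithmetic of the log-probabilities.

**Theorem 3.** *For every sticky balanced model with $k\ge4$, Theorem 1 holds with $\delta$ in place of $\gamma$. For these models, with the range and probability of Theorem 1 in (a) and (b):*

*(a) If the group $E(\Lambda)$ has rank one, then $S_\Delta\le C\Delta L$. If it has rank $\rho\ge2$, then $S_\Delta\ge c\Delta L^\rho$.*

*(b) If the transition and emission probabilities are algebraic, then $S_\Delta\le\Delta L^C$.*

*(c) For a residual set of these models, almost surely $S_1\ge N^{1/4}$ for infinitely many $N$.*

*Proof.* Some vector $e_{1\alpha}-e_{2\alpha}$ has nonzero energy, so $\delta(n)\le M$ for $n\ge1$. Lemma 6(a) then gives

$$\delta(n+2\ell)\le\gamma(n)\le\delta(n/C)$$

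for large $n$. This proves the first statement.

In (a), rank one makes $\delta$ bounded below. For $\rho\ge2$, apply Lemma 2(a) to a rank-$\rho$ subgroup on which $E$ is injective.

For (b) we use the Baker–Feldman theorem [10, Theorem 3.1]. For fixed positive algebraic numbers, a nonzero integer combination of their logarithms, with coefficients bounded by $n\ge2$, has modulus at least $n^{-C}$. Hence $\delta(n)\ge n^{-C}$.

For (c), fix $n_0$ and consider the models with $\delta(n)<e^{-n^2}$ for some $n>n_0$. They form an open set. The set is dense, because the hyperplanes $E(v)=0$ have dense union and the map from models to forms is a submersion on a dense open set. Intersect these sets over $n_0$, and apply the lower bound with $\Delta=1$ and $N=\lceil e^{Cn}\rceil$. ∎

Part (c) shows that "almost every" cannot be dropped from Theorem 2(a).

### 6.3 The binary model

For $k=m=2$ we can replace stickiness by a sharp condition. Here

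$$\mu=\ln\frac{p_{11}p_{22}}{p_{12}p_{21}},$$

so $\mu>0$ means that the hidden chain is positively correlated. Write $\phi(\pm)=a_1(\pm)-a_2(\pm)$ for the two symbols.

**Theorem 4.** *For almost every binary model with $\mu>0$ the following holds. If $\phi(+)$ and $\phi(-)$ have opposite signs and $|\phi(+)-\phi(-)|<\mu$, then $S_\Delta=\Delta L^{2+o(1)}$. Otherwise $S_\Delta\le C\Delta L$, with the range and probability of Theorem 1.*

*Proof.* A barrier exists by Lemma 3. When the signs are opposite, label the symbols so that $\phi(+)=A>0$ and $\phi(-)=-B<0$. We may assume that $A/B$ is irrational and that $A+B\ne\mu$.

*The case $A+B<\mu$.* The upper bound follows from (11) and (4). For the lower bound, Dirichlet's theorem gives nonnegative integers $n_\pm\le Cn$ such that $\zeta=n_+A-n_-B$ satisfies $0<|\zeta|\le C/n$.

Put $\zeta^+=\max(\zeta,0)$. Arrange $n_+$ pluses and $n_-$ minuses in a word $u$, writing a plus whenever one remains and the partial sum of $\phi$ would stay at most $\zeta^+$. For large $n$, all partial sums lie in $(\zeta^+-A-B,\ \zeta^+]$.

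Place the word $(+)^K\,u\,(-)^K$ between two barriers, where $K\min(A,B)>\mu$. An optimal path visits state $1$ in the first run and state $2$ in the last. Otherwise flipping that whole run would improve it.

Between these visits there is no switch $2\to1$. Such a switch would require the partial sums to fall by at least $\mu$ and then rise by at least $\mu$. But a fall of that size can only end in the last run, where the sums do not rise.

So there is a single switch, and it is optimal at any maximum of the partial sums. One end of $u$ is such a maximum. Moving the switch to the other end costs $|\zeta|$. Hence $\gamma(Cn)\le C/n$, and (5) applies.

*The remaining cases.* Consider an excitation of small energy $\varepsilon>0$ on a single interval. By Lemma 7 both paths are constant there. The sum of $\phi$ over any subinterval has modulus at most $\mu+\varepsilon$. Otherwise, flipping that subinterval in one of the two paths would beat the optimum.

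If $\phi(+)$ and $\phi(-)$ have the same sign, this bounds the length of the interval. If the signs are opposite and $A+B>\mu$, the partial sums modulo $A+B$ follow an irrational rotation. For $\varepsilon<(A+B-\mu)/2$ they avoid an arc of fixed positive length, so the interval is again bounded.

Bounded intervals give only finitely many energies. Thus $\gamma$ is bounded below, and (4) applies. ∎

The symmetric model of [1] has switching probability $q<1/2$ and error probability $\epsilon<1/2$. In its notation, $\phi(\pm)=\pm2h$ and $\mu=4J$. The condition of Theorem 4 becomes $h<J$, that is, $\epsilon>q$.

Combining this with Theorem 2(d), we find that for fixed $\Delta\ge1$, almost every model sufficiently close to a symmetric one has

$$\mathcal N_\Delta\le N^{C\Delta}\quad\text{if }\epsilon<q,\qquad\qquad \mathcal N_\Delta=\exp[(\ln N)^{2+o(1)}]\quad\text{if }\epsilon>q. \tag{12}$$

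### 6.4 Distance from the optimum and low temperatures

For stationary observations, define the free energy

$$f(T)=-\lim_{N\to\infty}\frac TN\,\mathbb E\ln\sum_{\mathbf x}e^{-H/T},\qquad f(0)=\lim_{N\to\infty}\frac1N\,\mathbb EH_{\min}.$$

These limits exist because cutting the chain changes the energy by a bounded amount.

**Theorem 5.** *For almost every sticky balanced model, with $r$ as in (1),*

$$D_\Delta=\Delta L^{r+o(1)}.$$

*If the observations are also stationary, then $\theta=\lim N^{-1}\mathbb E\ln\mathcal N_0$ exists, and as $T\to0$,*

$$f(T)=f(0)-\theta T-\exp\big(-T^{-1/r+o(1)}\big).$$

*Both statements also hold, with $r=2$, for almost every model in the first case of Theorem 4.*

*Proof.* In all these cases we have shown that $\gamma(n)=n^{1-r+o(1)}$. The upper bound on $D_\Delta$ is (4). The paths constructed in the proof of (5) contain $\Delta L^{r-1+o(1)}$ excited fillings. By (10), each of these differs from every optimal filling in at least $L^{1+o(1)}$ sites. This gives the lower bound.

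Next put $\theta_N=N^{-1}\mathbb E\ln\mathcal N_0$. As $N\to\infty$,

$$N^{-1}\mathbb E\ln\widetilde Z(\beta)=\beta[f(0)-f(T)]-\theta_N+o(1). \tag{13}$$

The proof of Theorem 1 gives $\mathbb EU_n\le Nne^{-cn}$ for multiples $n$ of $4\ell$. Use (6) with $n$ of order $\beta^{1/r-\eta}$, so that $\beta\gamma(n)\gg n$. For large $\beta$, the upper limit of (13) is then at most $\exp(-\beta^{1/r-2\eta})$. The left side of (13) is nonnegative and $\beta$ is arbitrary, so $\theta_N$ converges.

Conversely, each of the $R$ occurrences in the proof of (5) contributes a factor of at least $1+k^{-3n}e^{-\beta\gamma(n)}$ to $\widetilde Z$. The lower limit of (13) is therefore at least

$$\frac{p_0^{3n}}{3n}\,\ln\big(1+k^{-3n}e^{-\beta\gamma(n)}\big).$$

For $n=\lfloor\beta^{1/r}\rfloor$ this equals $\exp(-\beta^{1/r+o(1)})$. The remaining factor $T$ is absorbed in the $o(1)$. ∎

The last step weighs the rarity of a word against the smallness of its excitation energy, as in the usual argument for Lifshitz tails. Here the smallness is arithmetic, so the number of parameters sets the exponent.

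## 7 Discussion

Crespi, Cybenko and Jiang [11] studied trackability for models that specify only which transitions and emissions are possible. There the worst-case number of consistent hypotheses grows either polynomially or exponentially. In [1] it was proposed to describe trackability of probabilistic models by the vanishing of the zero-temperature entropy.

Our results show that zero entropy covers different behaviors. For almost every sticky two-state model without a dominant state, there are at most four MAP solutions. Yet the number of hypotheses within a factor $e$ of the best is $\exp[(\ln N)^{m+o(1)}]$, so no list of polynomial size contains them all. Near the symmetric binary model, (12) places the generic boundary of polynomial trackability at $h=J$. This is the second transition found in [1], whereas the entropy of the symmetric model appears at the first, $h=2J$.

For almost every model, the nearly optimal sequences are nevertheless close to optimal ones. By Theorem 2(a), at fixed $\Delta$ each of them differs from a MAP solution in only polylogarithmically many positions. This contrasts with the continuous-data problem of [4], where the distance is of order $\sqrt{N\Delta}$ when $\Delta/N$ is small and fixed.

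The results have three limitations. First, outside the sticky balanced class and the binary case, we have only bounds on the exponent. We do not know whether it exists for almost every HMM, or whether it must be an integer. Second, models with zero transition or emission probabilities are not covered. Third, the asymptotic variable is $\ln(N/\Delta)$ and we have not optimized the constants, so for large $r$ the law (1) may become visible only on extremely long sequences.

## References

[1] A. Allahverdyan and A. Galstyan. On maximum a posteriori estimation of hidden Markov processes. UAI 2009; arXiv:0906.1980.

[2] M. Mihalák, R. Šrámek and P. Widmayer. Counting approximately-shortest paths in directed acyclic graphs. arXiv:1304.6707.

[3] A. Nicosia. Tropical Viterbi tubes for decoding uncertainty in hidden Markov models. arXiv:2606.17181.

[4] D. Aldous, C. Bordenave and M. Lelarge. Dynamic programming optimization over random data: the scaling exponent for near-optimal solutions. arXiv:0710.0857.

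[5] L. Pachter and B. Sturmfels. Tropical geometry of statistical models. arXiv:q-bio/0311009.

[6] J. W. S. Cassels. *An Introduction to Diophantine Approximation.* Cambridge University Press, 1957.

[7] J. Lember and A. Koloydenko. A constructive proof of the existence of Viterbi processes. *IEEE Transactions on Information Theory* 56, 2010.

[8] J. Lember and J. Sova. Existence of infinite Viterbi path for pairwise Markov models. arXiv:1708.03799.

[9] G. Merlet. Memory loss property for products of random matrices in the max-plus algebra. arXiv:math/0405452.

[10] A. Baker. *Transcendental Number Theory.* Cambridge University Press, 1975.

[11] V. Crespi, G. Cybenko and G. Jiang. The theory of trackability with applications to sensor networks. *ACM Transactions on Sensor Networks* 4, 2008.
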